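# WHEN SHOULD YOU GIVE UP ON EXACT CONSTRAINED SAMPLING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Adaptive Rejection Sampling (CARS) draws exactly from a language model (LM) conditioned on a constraint, at a cost that is unknown when the job starts. We study what it costs to find out, and what approximation can save. Outputs have at most $H$ tokens, the constraint has a prefix oracle, and the LM is an arbitrary black box.

First, $O(\epsilon^{-2}\log(1/\delta))$ valid samples forecast the expected number of LM calls of a job of any larger size $n$, to relative error $\epsilon$ with probability $1-\delta$.

Second, we give a rule for abandoning jobs that exceed a budget of forward passes. It applies when the budget is large compared with $nH$ and $n$ is large compared with $\log(1/\delta)$. On every model that overruns the budget by a fixed factor, it stops within a constant factor of the best procedure that is equally safe for a slightly larger budget, even one designed for that model. The constant can be taken arbitrarily close to 1 for small $\delta$ and large overruns.

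Third, consider a sampler that evaluates its outputs and guarantees, for all models, that with probability $1-\delta$ at most a small fraction $\epsilon$ of them are wrong. On each model it pays a constant fraction of the price of $\min\{n,\ln(1/\delta)/\epsilon\}$ exact samples, less $H\ln(1/\delta)$ passes. That many exact samples also suffice to give the guarantee to masking or sequential Monte Carlo.

## 1 INTRODUCTION

Fuzzing and molecule generation ask for many outputs of an LM that satisfy a hard constraint and follow the LM's distribution given that constraint. Masking invalid tokens is cheap but changes the distribution (Park et al., 2024). Markov chain and sequential Monte Carlo (SMC) methods correct it in the limit (Anaya Gonzalez et al., 2025; Loula et al., 2025). CARS (Parys et al., 2026) is exact: it keeps a trie of the prefixes it has visited and removes their invalid continuations from later draws.

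Suppose that a CARS run has spent a tenth of its budget without producing a sample. The trie may be about to cover the LM's mistakes, after which the whole job will be cheap. The mistakes may also be spread over more prefixes than any trie can hold. The person watching the run has three questions:

*(i)* **Forecast:** what will the job cost?

*(ii)* **Verdict:** how soon can an unaffordable job be recognized?

*(iii)* **Approximation:** how much would an inexact method save?

The closest work is *Is exact constrained sampling right for you?* (Anonymous, 2027), which expresses the expected cost of CARS as a sum over all prefixes. A run sees only some of the terms, so that paper brackets the rest. The bracket is narrow when the run has seen most of the LM's mistakes. Otherwise it can stay wide even after the job has finished: on their JSON task it is 105–858 calls, against 700 measured. Their optimality theorem compares samplers that learn from their own draws, and does not address the cost of reaching a decision. For constraints that are violated late, both papers suggest approximate methods, without a bound on the saving.

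We address the three questions with two tools. The first is a *counter* that reweights the prefixes of a short run so that they stand for a run $K$ times longer. The second is a way of *hiding valid mass* against which every prefix at a given depth is equally worth inspecting. It shows that no search strategy rules out hidden mass appreciably faster than CARS does.

**Forecast: what will the job cost?** The first $m$ valid samples determine the expected number of calls for $n\ge m$ samples to relative error $O(1/\sqrt m)$ (Theorem 3.1). The error does not depend on $n$, the model, the constraint, or the mass that the run has not seen. In the worst case, no procedure needs asymptotically fewer forward passes.

**Verdict: when should one give up?** This is our main result. On each model that overruns the budget there is an explicit number $W$ of forward passes around which a safe refusal becomes possible. CARS with the counter refuses after about $W$ passes. Enumeration, beam search, SMC and all other procedures that are safe for a slightly larger budget are unlikely to refuse earlier (Theorem 4.1). For high confidence, large jobs and budgets, and large overruns, the two bounds agree including the leading constant (Corollary 4.2).

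**Approximation: what does it save?** For a large job, a guarantee that only a small fraction $\epsilon$ of the outputs are wrong costs about $\ln(1/\delta)/\epsilon$ exact samples (Theorems 5.1 and 5.2). If the guarantee is to hold for all models, this price is due on each of them, up to an additive $H\ln(1/\delta)$ passes. So a user who wants a guarantee cannot escape an expensive exact sampler by approximating, but can stop using it after that many samples.

## 2 RETHINKING A RUN THROUGH ITS CLOCK

Complete sequences end in the marker \$ and have at most $H$ tokens. A constraint $\mathcal L$ is a set of complete sequences, and $G$ is the set of their proper prefixes, the *grammatical* prefixes. These have depths $0,\dots,H-1$. A prefix oracle reports which next tokens keep a prefix completable.

A *model* is any LM $P$ whose valid mass $Z=P(\mathcal L)$ is positive. The target is $P^{\mathcal L}=P(\cdot\mid\mathcal L)$. For $v\in G$, let $P(v)$ be the probability of generating $v$, and let $b_v$ be the conditional probability that the next token is invalid. An *atom* is a pair $(v,a)$ with $v\in G$ and $a$ invalid after $v$. Throughout, $\ell=\ln(1/\delta)$.

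**Two costs.** An *LM call* draws one sequence, up to its end or its first invalid token. After each call, adaptive rejection sampling (ARS) removes the atom it drew, if any. CARS removes all atoms at all prefixes it visited.

A *forward pass* evaluates one prefix and returns its next-token distribution. As in a transformer with a cache, a prefix can be evaluated only after its parent, and is paid for once. A *procedure* is any randomized algorithm that accesses the model only through forward passes. It knows $\mathcal L$, and all other computation is free. Our lower bounds count forward passes, since a general procedure need not make calls.

Anonymous (2027, Theorems 3.1 and A.2) shows that, with

$$\rho_v=\frac{Z_{-v}}{Z_{-v}+P(v)},\qquad \rho_{v,a}=\frac{Z}{Z+P(va)},$$

where $Z_{-v}$ is the valid mass that avoids $v$, the expected costs of $n$ valid samples are

$$F_n=\sum_{v\in G}(1-\rho_v^n),\qquad C_n^{\rm CARS}=n+\sum_{v\in G}b_v(1-\rho_v^n),\qquad C_n^{\rm ARS}=n+\sum_{(v,a)}(1-\rho_{v,a}^n).$$

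Here $F_n$ counts the forward passes of CARS, and the other two count calls.

**Repairs.** Let $S$ be a set of grammatical prefixes of equal depth. The *repair* $P^S$ behaves like $P$ until it reaches some $v\in S$, and then follows a fixed valid completion of $v$ with probability one. Its *mass* is $P(S)=\sum_{v\in S}P(v)$. With the same random bits, a procedure runs identically on $P$ and $P^S$ until it evaluates a prefix in $S$.

Repairs show why $F_n$ is the right measure of affordability. Say that a sampler *evaluates its outputs* if it evaluates every proper prefix of each sequence it returns. All the methods above do, and any sampler can be made to with at most $nH$ more passes. Under $P^{\{v\}}$, $n$ exact samples all avoid $v$ with probability $\rho_v^n$. So a sampler that is exact on all models and evaluates its outputs evaluates $v$ with probability at least $1-\rho_v^n$, on $P^{\{v\}}$ and hence on $P$. Its expected cost is at least $F_n$.

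**The clock.** Let independent draws from $P$ arrive at the times of a unit-rate Poisson process. The calls of CARS are the arrivals that lie in no removed atom. A skipped arrival passes only through grammatical prefixes already visited (Anonymous, 2027, Lemma A.1). Thus CARS evaluates $v$ at the time $\tau_v$ of the first arrival through $v$, which is exponential with rate $P(v)$. Valid samples arrive at rate $Z$, and $T_m$ denotes the time of the $m$-th.

A real run can keep this clock. Before each call it advances the time by an exponential variable whose rate is the mass not yet removed.

The expected numbers of passes and rejections by time $t$ are the *cost curves*

$$\Phi(t)=\sum_{v\in G}\big(1-e^{-tP(v)}\big),\quad \Phi^{\rm CARS}(t)=\sum_{v\in G}b_v\big(1-e^{-tP(v)}\big),\quad \Phi^{\rm ARS}(t)=\sum_{(v,a)}\big(1-e^{-tP(va)}\big).$$

Each is concave, nondecreasing and zero at $0$, and $\Phi$ is strictly increasing. We often use that $\Phi(ct)\ge c\,\Phi(t)$ for $c\le1$, with the reverse inequality for $c\ge 1$.

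**Lemma 2.1** (Two clocks)**.** *For $n\ge2$, each of $F_n$, $C_n^{\rm CARS}-n$ and $C_n^{\rm ARS}-n$ lies between $\frac n{n+1}$ and $\frac n{n-1}$ times its cost curve at $t=n/Z$.*

**The counter.** For $K\ge1$, define

$$X_K(s)=\sum_{v\in G:\ \tau_v\le s}K\,e^{-(K-1)\tau_vP(v)}.$$

The weight is the likelihood ratio of $\tau_v$ between a stream $K$ times faster and the actual one. A prefix reached improbably early stands for about $K$ prefixes. The counter is nondecreasing in $s$, and $X_1(s)$ is the number of passes spent.

Let $X_K^{\rm CARS}(s)$ be the same sum restricted to the prefixes at which the first visitor drew an invalid token. Let $X_K^{\rm ARS}(s)$ be the analogous sum over atoms, with masses $P(va)$ and first arrival times $\tau_{va}$. A CARS run can generate these times without the LM: $\tau_{va}=\tau_v$ if the first visitor of $v$ drew $a$, and otherwise $\tau_{va}-\tau_v$ is an independent exponential with rate $P(va)$.

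**Lemma 2.2** (Fast-forward)**.** *Each counter at time $s$ has mean $\mu$ equal to its cost curve at time $Ks$. Let $\bar\mu\ge\mu$ and $\gamma\in(0,1]$. The counter is at least $\mu+\gamma\bar\mu$ with probability at most*

$$\exp\!\big(-\gamma^2\bar\mu/(3\kappa)\big),$$

*and the same bound holds for its being at most $\mu-\gamma\bar\mu$. Here $\kappa=KH$ for $X_K$, and $\kappa=K$ for $X_K^{\rm CARS}$ and $X_K^{\rm ARS}$.*

**Example 2.3** (Running example)**.** The model emits $3d$ uniform bits and stops. The constraint requires the last $d$ bits to be zero. Then $Z=2^{-d}$, and summing over depths gives $\Phi(t)=t\,(2d-\log_2t+O(1))$ for $1\le t\le4^d$. For large $n$ with $\log n=o(d)$, we have $F_n\sim nd\,2^d$. This is a *global* constraint in the terminology of Anonymous (2027): a run visits almost none of the prefixes at which mistakes happen.

## 3 FORECAST: WHAT WILL THE JOB COST?

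A job of $n$ samples lasts about $n/m$ times as long on the clock as a job of $m$ samples. So we run CARS to its $m$-th valid sample and read the counters with $K=n/m$.

**Theorem 3.1** (Forecast)**.** *Let $\epsilon,\delta\in(0,1)$, let $n\ge m\ge48\,\epsilon^{-2}\ln(4/\delta)$, and put $K=n/m$. For every constraint and model, each of the following holds with probability at least $1-\delta$:*

$$\big|n+X_K^{\rm CARS}(T_m)-C_n^{\rm CARS}\big|\le\epsilon\,C_n^{\rm CARS},$$

$$\big|n+X_K^{\rm ARS}(T_m)-C_n^{\rm ARS}\big|\le\epsilon\,C_n^{\rm ARS},$$

$$\big|X_K(T_m)-F_n\big|\le\epsilon\max\{F_n,nH\}.$$

The forecast does not need the trie to cover the invalid mass. The rare prefixes that the run happened to reach are a random sample of the rare prefixes, and their probabilities are known. In Example 2.3 nearly all weights are close to $K$, so the forecast grows linearly in $n$. When the mistakes sit at a few likely prefixes, the exponential factor cancels this growth.

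**Proposition 3.2** (The pilot cannot be shortened in general)**.** *Let $\epsilon,\delta\le1/10$, $n\ge1$ and $m=\lceil\ell/\epsilon^2\rceil$. There is a constraint for which every procedure that estimates $C_n^{\rm CARS}$ to relative error $\epsilon$, with probability $1-\delta$ on all models, uses $\Omega(F_m)$ expected passes on some model.*

Theorem 3.1 needs valid samples, so it gives no answer on the jobs that one most wants to abandon. The next section treats those.

## 4 VERDICT: WHEN SHOULD ONE GIVE UP?

Fix a job size $n$ and a budget of $B$ forward passes. A procedure is *$(B,\delta)$-safe* if, on every model with $F_n\le B$, it gives up with probability at most $\delta$. We want a safe procedure that gives up early on the other models.

Our rule has two parameters: the overrun $R>1$ that it should detect, and a slack $\gamma\in(0,1/5]$. Put

$$a=\frac{1-1/R}{\ln R},\qquad I(R)=1-a+a\ln a,\qquad \lambda=\frac{\ln(3/\delta)}{I(R)},\qquad K=\frac n\lambda.$$

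Then $1/R<a<1$ and $0<I(R)<1$, and $I(R)\to1$ as $R\to\infty$.

**Algorithm 1** CARS with a stopping rule.

> Run CARS with its clock $s$ and the counter $X_K(s)$.
>
> After each call, **give up** if $X_K(s)\ge(1+\gamma)^2B$ and at most $a\lambda$ valid samples have been found.
>
> Otherwise continue until the job is done.

Having few valid samples is evidence that the job will last at least $K$ times as long as it has so far. A large counter is evidence that such a run exceeds the budget.

**Theorem 4.1** (Verdict)**.** *Suppose $n\ge\max\{\lambda,1/\gamma\}$ and $B\ge3nH/\gamma^2$.*

*(a) Algorithm 1 is $(B,\delta)$-safe.*

*Now take any constraint and any model with $F_n\ge R(1+7\gamma)B$, and define*

$$W=\Phi\!\Big(\frac{\ell}{n}\,\Phi^{-1}\big((1+4\gamma)B\big)\Big).$$

*(b) With probability at least $1-\delta$, Algorithm 1 gives up after at most $(1+\gamma)(\lambda/\ell)\,W$ passes.*

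*(c) For every $\beta\in(0,1)$, every $((1+7\gamma)B,\delta)$-safe procedure gives up on this model after fewer than $\big((1-\beta)^3-\gamma^2/3\big)W$ passes with probability at most $\delta^\beta/\beta^2$.*

The competitor in (c) may have a complete description of the model built in. It is only required to remain safe if it is run on a different one. The condition on $B$ says that the budget is a multiple of the cost $nH$ of writing $n$ full-length outputs.

For $\delta\le1/10$, take $\beta=2/3$. Algorithm 1 then gives up within $2W/I(R)$ passes with probability $1-\delta$, while every competitor gives up in under $W/50$ passes with probability below $1/2$. At high confidence the gap closes.

**Corollary 4.2** (Sharp threshold)**.** *For every $\xi\in(0,1)$ there are $R,\gamma$ and $c$ such that the following holds whenever $\delta\le1/c$, $n\ge c\ell$ and $B\ge cnH$. Algorithm 1 is $(B,\delta)$-safe, and for every constraint and every model with $F_n\ge cB$:*

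- *it gives up within $(1+\xi)W$ passes with probability at least $1-\delta$;*
- *every $((1+\xi)B,\delta)$-safe procedure gives up within $(1-\xi)W$ passes with probability at most $\xi$.*

The constant $c$ depends on $\xi$ alone, so the threshold is sharp uniformly over models, constraints, vocabularies and lengths. The convergence in $R$ is slow: $1-I(R)$ has order $\ln\ln R/\ln R$.

**No search strategy is faster.** A repair of sufficient mass makes the job affordable, so a safe procedure must rule out every such repair before it gives up. The next theorem gives the price of doing so.

**Theorem 4.3** (Hidden mass)**.** *Fix a model $P$, a procedure, an event $E$ determined by the procedure's run, $z>0$ and $\delta\in(0,1)$. Suppose that for every repair $P^S$ of mass at least $z$,*

$$\Pr\nolimits_{P^S}[E\text{ holds and no prefix in }S\text{ is evaluated}]\le\delta.$$

*Then for every $\beta\in(0,1)$,*

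$$\Pr\nolimits_P\big[E\text{ holds and fewer than }(1-\beta)^3\,\Phi(\ell/z)-H\ell\text{ passes are used}\big]\le\delta^\beta/\beta^2.$$

CARS run to time $\ell/z$ misses a given set of mass $z$ with probability $\delta$, at expected cost $\Phi(\ell/z)$. So the main term cannot be improved.

One might expect to beat CARS by enumerating the likely prefixes and sampling only the unlikely ones. The proof shows why this gains little. With $s\approx\ell/z$, we build $S$ by picking prefixes with probability roughly proportional to $e^{-sP(v)}$, the chance that CARS misses $v$. A heavy prefix is seldom picked, but it supplies more of the required mass, so fewer further picks have to escape detection. The two effects cancel, and the resulting bound depends only on the *number* of prefixes inspected.

**Kinds of constraints.** By concavity, $W$ lies between $\ell/n$ and $1$ times $(1+4\gamma)B$. If $\Phi(t)$ grows like $t^\alpha$ over the relevant range, then $W\approx(\ell/n)^\alpha B$. In Example 2.3, with $B\le2^d$ and $\log n=o(d)$, the curve is nearly linear and the verdict costs a fraction of about $\ell/n$ of the budget. Thus the constraints on which CARS learns least are the cheapest to abandon. Where the curve is nearly flat, no safe procedure can decide without spending most of the budget.

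Conditioning on not giving up can bias the first $\lfloor a\lambda\rfloor$ valid samples, since the rule has seen them. Later valid samples are independent of its decision. Replacing those first few therefore makes the delivered outputs exact conditionally on delivery.

## 5 APPROXIMATION: WHAT DOES IT SAVE?

A sampler with $n$ outputs is *$(\epsilon,\delta)$-faithful* if, for every model, its outputs can be coupled with $n$ independent draws from $P^{\mathcal L}$ so that, with probability at least $1-\delta$, they differ in at most $\epsilon n$ positions. This is much weaker than closeness of the joint laws. For example, independent draws from any law within total variation $\epsilon/2$ of the target qualify once $n\ge6\ell/\epsilon$. In this section,

$$m=\min\{n,\lceil\ell/\epsilon\rceil\}.$$

**Theorem 5.1** (The price of a guarantee)**.** *Consider an $(\epsilon,\delta)$-faithful sampler that evaluates its outputs. On every constraint and model, its expected number of passes is at least:*

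*(a) $c_0F_m-H\ell$, for an absolute constant $c_0>0$, if $\epsilon,\delta\le1/64$ and $n\ge64$;*

*(b) $(1-\xi)F_m-H\ell$, if $\epsilon,\delta\le1/c$ and $n\ge c\ell/\epsilon$, where $c$ depends only on $\xi\in(0,1)$.*

Since $F_n\le(n/m)F_m$, approximation saves at most a factor $O(1+\epsilon n/\ell)$, apart from the additive term. We next show that $m$ exact samples also suffice to buy the guarantee.

**Handing over.** A *weighted proposal* is a routine that returns a sequence $Y$ and a weight $U\ge0$ with

$$\mathbb E\big[U\,\mathbf 1\{Y=y\}\big]=P(y)\,\mathbf 1\{y\in\mathcal L\}\quad\text{for every }y.$$

Let $\nu$ be the law of $(Y,U)$ reweighted by $U/Z$. Under $\nu$, the sequence has law $P^{\mathcal L}$. The proposal is *reversible* if, given $y$, one can draw $U$ from $\nu(\cdot\mid Y=y)$.

Masking is such a proposal, with $U$ the product of the unmasked probability masses along $Y$. SMC with multinomial resampling is another: $U$ is its estimate of $Z$, and the reverse step is conditional SMC (Andrieu et al., 2010).

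**Algorithm 2** Exact first, approximate afterwards.

> Draw the first $m$ outputs with CARS.
>
> Reverse the proposal on each, and let $M$ be the largest of the $m$ weights.
>
> For each remaining output, run the proposal until it is accepted, accepting with probability $\min\{1,U/M\}$.

**Theorem 5.2** (Hand-over)**.** *With any reversible weighted proposal, Algorithm 2 is $(\epsilon,\delta)$-faithful. Suppose also that a forward or reversed run costs at most $h$ passes, and that $U\le rZ$ almost surely on the model at hand. Then the expected cost on that model is at most $F_m+rhn$.*

The algorithm does not know $r$, and its faithfulness does not depend on it. In the regime of Theorem 5.1(b), the optimal cost is therefore $(1\pm o(1))F_m$ on every model where $rhn+H\ell=o(F_m)$. This is the situation in which one would turn to an approximate method: it is cheap and exact sampling is not.

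In Example 2.3 masking happens to be exact, with $r=1$ and $h=H$. Still, in that regime and for $\log n=o(d)$, every faithful sampler pays about $md\,2^d$ passes there, and Algorithm 2 pays about the same. Nearly all of this cost goes to establishing that masking can be trusted.

**Limits.** The lower bounds concern guarantees over all black-box models. They do not apply to a method without a guarantee, or to one that assumes structure in the LM or inspects its weights. We prove optimality on every instance for refusing a job. For the two-sided forecast we prove only worst-case optimality.

## 6 RELATED WORK

CARS is due to Parys et al. (2026). Its cost formulas, the shared stream of draws, and the question of predicting a job's cost come from Anonymous (2027). Putting rejection samplers on a Poisson clock follows Maddison (2016).

The counter is an importance-weighted sum in the tradition of Horvitz & Thompson (1952) and of Knuth's (1975) estimate of the size of a search tree. For general trees such estimation can require exponentially many queries (Stockmeyer, 1985). Here the tree is itself produced by sampling, which bounds the weights. From frequencies alone, the number of unseen species can be extrapolated only by a logarithmic factor (Orlitsky et al., 2016). Access to probabilities is known to remove barriers of this kind (Canonne & Rubinfeld, 2014). Theorem 3.1 must in addition handle dependent prefixes and an unknown horizon $n/Z$. Our use of Hölder's inequality across depths is Janson's (2004).

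Changing an input where an algorithm has not looked is the argument behind the optimality of A\* (Dechter & Pearl, 1985). Botta et al. (2025) use a hidden string to prove a worst-case exponential bound for constrained generation. Theorem 4.3 instead holds on every instance with a sharp main term. Its martingale is an exponential tilt in the style of Wald (1945), and its high-confidence form of optimality is familiar from best-arm identification (Garivier & Kaufmann, 2016). Wadhwa et al. (2025) bound $Z$ deterministically by best-first enumeration, which they prove optimal for resolving all sequences above a probability threshold. Our bounds allow randomization and error.

Rejection sampling with clipped weights is analyzed by Block & Polyanskiy (2023), and Shin et al. (2026) match the best clipping threshold without knowing it. Their error bounds depend on the unknown relation between proposal and target. Algorithm 2 combines known ideas: a sample maximum as a tolerance limit (Wilks, 1941) or as an envelope (Caffo et al., 2002), and reversing an inference algorithm on trusted samples (Cusumano-Towner & Mansinghka, 2017). What we add is that its exact phase is unavoidable on every instance, including its leading constant.

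## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Section A contains the proofs, which have not been machine-checked.

## A PROOFS

Prefixes and atoms of probability zero contribute nothing to any sum, and we omit them.

### A.1 The clock and the counter

**Lemma 2.1.** Put $x=P(v)/Z$ for a prefix and $x=P(va)/Z$ for an atom. Since $Z-P(v)\le Z_{-v}\le Z$, the corresponding $\rho$ satisfies $x/(1+x)\le1-\rho\le\min\{1,x\}$. Hence

$$1-\rho^n\ \ge\ \int_0^x n(1+y)^{-n-1}dy\ \ge\ \int_0^x ne^{-(n+1)y}dy\ \ge\ \frac n{n+1}(1-e^{-nx}),$$

$$1-\rho^n\ \le\ \int_0^x n(1-y)_+^{n-1}dy\ \le\ \int_0^x ne^{-(n-1)y}dy\ \le\ \frac n{n-1}(1-e^{-nx}).$$

Sum these with the appropriate weights. □

**Lemma 2.2.** Let $w_v(t)=Ke^{-(K-1)tP(v)}\mathbf 1\{t\le s\}$. This function is nonincreasing, takes values in $[0,K]$, and satisfies

$$\mathbb E\,w_v(\tau_v)=\int_0^sKP(v)e^{-KtP(v)}dt=1-e^{-KsP(v)}.$$

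The same holds for atoms. The token drawn by the first visitor of $v$ is independent of $\tau_v$. This gives the three means.

For the tails we show that each counter $X$ satisfies

$$\mathbb E\,e^{\theta X}\le\exp\!\Big(\frac\mu\kappa\big(e^{\theta\kappa}-1\big)\Big)\qquad\text{for all real }\theta.\tag{1}$$

The usual Chernoff argument then bounds an upward deviation by $u$ by $\exp(-u^2/(2\kappa(\mu+u/3)))$, and a downward one by $\exp(-u^2/(2\kappa\mu))$. Taking $u=\gamma\bar\mu$ proves the lemma.

By convexity, a variable in $[0,K]$ satisfies (1) with $\kappa=K$. So does a sum of independent such variables.

*ARS.* Atoms are disjoint, so their first arrival times are independent.

*Passes.* Write $X_K(s)=\sum_{d<H}X^{(d)}$, grouping prefixes by depth. The terms within a depth are independent. Hölder's inequality gives $\mathbb Ee^{\theta X}\le\prod_d(\mathbb Ee^{H\theta X^{(d)}})^{1/H}$, and (1) follows with $\kappa=KH$.

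*CARS.* Let $y_v\in[0,K]$ be the term of $v$, and let $Y_v$ be the sum of the terms strictly below $v$. Split the arrivals through $v$ into those whose next token is invalid and the others. These are independent Poisson processes. Let $\eta$ and $\sigma$ be their respective first arrival times. Then

$$y_v=w_v(\eta)\,\mathbf 1\{\eta<\sigma\},$$

which is nondecreasing in $\sigma$.

Assume the second process has positive rate, since otherwise $Y_v=0$. Let $\zeta$ be that process shifted back by $\sigma$, including its first arrival. Then $\eta,\sigma,\zeta$ are independent. The process $\zeta$ determines which descendants $u$ contribute, and it determines the differences $\tau_u-\sigma$. Since every $w_u$ is nonincreasing, $Y_v$ is a function of $(\sigma,\zeta)$ that is nonincreasing in $\sigma$.

Thus $y_v$ and $Y_v$ are independent given $\sigma$. For either sign of $\theta$, the functions $\mathbb E[e^{\theta y_v}\mid\sigma]$ and $\mathbb E[e^{\theta Y_v}\mid\sigma]$ are monotone in opposite directions. Chebyshev's association inequality gives

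$$\mathbb E\,e^{\theta(y_v+Y_v)}\le\mathbb E\,e^{\theta y_v}\;\mathbb E\,e^{\theta Y_v}.$$

The subtrees of different children of $v$ are independent. Induction from the leaves gives $\mathbb Ee^{\theta X}\le\prod_v\mathbb Ee^{\theta y_v}$, and (1) follows with $\kappa=K$. □

### A.2 The forecast

**Theorem 3.1.** Put $\gamma=\epsilon/4$, so that $e^{-\gamma^2m/3}\le\delta/4$ and $1/n\le\gamma$. Let $X$ be one of the counters, and let $Q$ be the matching quantity among $C_n^{\rm CARS}-n$, $C_n^{\rm ARS}-n$ and $F_n$. Let $\mu$ be its cost curve at $n/Z$, and put $M=\max\{\mu,m\kappa\}$. Note that $m\kappa$ equals $n$ for calls and $nH$ for passes.

Let $s_\pm=(1\pm\gamma)m/Z$. The number of valid arrivals by time $s_\pm$ is Poisson with mean $(1\pm\gamma)m$. So each of $T_m<s_-$ and $T_m>s_+$ has probability at most $e^{-\gamma^2m/3}$.

By concavity, $X(s_+)$ has mean at most $(1+\gamma)\mu$, and $X(s_-)$ has mean in $[(1-\gamma)\mu,\mu]$. Apply Lemma 2.2 with $\bar\mu=(1+\gamma)M$ and $\bar\mu=M$ respectively. Each of

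$$X(s_+)\le(1+\gamma)\mu+\gamma(1+\gamma)M,\qquad X(s_-)\ge(1-\gamma)\mu-\gamma M$$

fails with probability at most $e^{-\gamma^2m/3}$. As $X$ is nondecreasing, $|X(T_m)-\mu|\le(2\gamma+\gamma^2)M$ with probability at least $1-\delta$.

Lemma 2.1 gives $|\mu-Q|\le Q/n\le\gamma Q$. Therefore

$$|X(T_m)-Q|\le\big((2\gamma+\gamma^2)(1+\gamma)+\gamma\big)\max\{Q,m\kappa\}\le\epsilon\max\{Q,m\kappa\}.$$

For calls, $\max\{Q,n\}\le Q+n$, which is the expected number of calls. □

**Proposition 3.2.** Let $\mathcal L$ consist of the sequences $u0^{d+1}$ followed by the end marker, for $u\in\{0,1\}^d$, so $H=2d+2$. Given bits $(x_u)$, the model draws $u$ uniformly and emits $0^d$. It then emits $0$ if $x_u=1$ and $1$ otherwise, and stops. So $Z$ is the average of the $x_u$, and reading $x_u$ takes $H/2$ passes that reveal no other bit. Moreover,

$$C_n^{\rm CARS}=n+2^d(1-Z)\big(1-(1+2^{-d}/Z)^{-n}\big)\longrightarrow n/Z$$

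as $d\to\infty$, uniformly for $Z\ge1/4$.

Draw the bits independently with bias $p_0=1/2$ or $p_1=1/2+2\epsilon$. We have $p_1/p_0>(1+\epsilon)/(1-\epsilon)$, and $Z$ concentrates around the bias. So for large $d$ the forecast distinguishes the two cases with both error probabilities at most $\alpha=2\delta$.

By Wald (1945), a sequential test with these errors that reads $N$ bits satisfies

$$\mathbb E_{p_0}[N]\cdot\mathrm{KL}(p_0\|p_1)\ge(1-2\alpha)\ln\frac{1-\alpha}\alpha.$$

Since $\mathrm{KL}(p_0\|p_1)\le10\epsilon^2$, we get $\mathbb E_{p_0}N=\Omega(m)$. The event $Z<1/4$ contributes at most $2^d\exp(-2^d/8)$ to this expectation. So some model with $Z\ge1/4$ requires $\Omega(mH)$ expected passes. On that model $F_m\le mH/Z\le4mH$. □

### A.3 Hidden mass

**Lemma A.1** (Hiding at one depth)**.** *Let $D$ be a finite set with masses $p_v>0$. Let $s,z>0$ and $\beta\in(0,1)$, and suppose that*

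$$k:=(1-\beta)\sum_{v\in D}(1-e^{-sp_v})-sz\ \ge0.$$

*There is a random set $S\subseteq D$, always of mass at least $z$, such that every $V\subseteq D$ with $|V|\le k$ satisfies*

$$\Pr[S\cap V=\emptyset]\ge\beta e^{-sz}.$$

*Proof.* Put $x_v=\min\{sp_v,\ln(1/\beta)\}$, and write $x(S)=\sum_{v\in S}x_v$. Since $1-e^{-x_v}\ge(1-\beta)(1-e^{-sp_v})$,

$$x(D)\ \ge\ \sum_{v\in D}(1-e^{-x_v})\ \ge\ k+sz.\tag{2}$$

Start with $S=\emptyset$. While $x(S)<sz$, add an element $v\in D\setminus S$ chosen with probability proportional to $e^{-x_v}$. By (2) the process stops. The final set has mass at least $x(S)/s\ge z$, and it satisfies $e^{x(S)}\le e^{sz}/\beta$.

Fix $V$ with $|V|\le k$. We claim that $\mathbf 1\{S\cap V=\emptyset\}\,e^{x(S)}$ is a submartingale. If the current $S$ avoids $V$ and $x(S)<sz$, the next step multiplies this quantity, in expectation, by

$$\frac{\sum_{v\in D\setminus(S\cup V)}e^{-x_v}e^{x_v}}{\sum_{v\in D\setminus S}e^{-x_v}}=\frac{|D\setminus S|-|V|}{|D\setminus S|-\sum_{v\in D\setminus S}(1-e^{-x_v})}.$$

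By (2), the last sum is at least $k+sz-x(S)\ge|V|$. So the ratio is at least 1, which proves the claim.

The submartingale starts at 1 and stops within $|D|$ steps. Hence $1\le\Pr[S\cap V=\emptyset]\,e^{sz}/\beta$. □

**Theorem 4.3.** Let $V$ be the set of evaluated prefixes. The runs on $P$ and $P^S$ agree until a prefix in $S$ is evaluated. So for every $S$ at one depth with mass at least $z$,

$$\Pr\nolimits_P[E,\ V\cap S=\emptyset]\le\delta.\tag{3}$$

Put $s=(1-\beta)\ell/z$. Let $D_d$ be the set of grammatical prefixes of depth $d$ and positive probability, and let $k_d$ be the number $k$ of Lemma A.1 for $D_d$. Consider only the depths with $k_d>0$. For each, define the event

$$E_d=E\cap\{|V\cap D_d|\le k_d\}.$$

Draw $S\subseteq D_d$ from Lemma A.1, independently of the run on $P$. Averaging (3) over $S$ gives $\Pr_P[E_d]\,\beta e^{-sz}\le\delta$, that is,

$$\Pr\nolimits_P[E_d]\le\delta^\beta/\beta.$$

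Let $A$ be the sum of the positive $k_d$. On $E$ we have $|V|\ge A-\sum_dk_d\mathbf 1_{E_d}$. So if $E$ holds and $|V|<(1-\beta)A$, then $\sum_dk_d\mathbf 1_{E_d}>\beta A$. By Markov's inequality this has probability at most $\delta^\beta/\beta^2$, and it is impossible if $A=0$. Finally, by concavity,

$$(1-\beta)A\ \ge\ (1-\beta)^2\Phi(s)-Hsz\ \ge\ (1-\beta)^3\Phi(\ell/z)-H\ell.\qquad\square$$

### A.4 The verdict

**Theorem 4.1.** Write $g(x)=1-x+x\ln x$. A Poisson variable with mean $\mu$ is at most $x\mu$ (for $x<1$), or at least $x\mu$ (for $x>1$), with probability at most $e^{-\mu g(x)}$. The choice of $a$ gives $g(a)=g(aR)/R=I(R)$. Therefore

$$\Pr[\mathrm{Poi}(\lambda)\le a\lambda]\le\delta/3,\qquad\Pr[\mathrm{Poi}(\lambda/R)\ge a\lambda]\le\delta/3.\tag{4}$$

The assumptions also give $K\ge1$, $\lambda\ge\ell$, and

$$\exp\!\Big(-\frac{\gamma^2B}{3KH}\Big)=\exp\!\Big(-\frac{\gamma^2\lambda B}{3nH}\Big)\le e^{-\lambda}\le\frac\delta3.\tag{5}$$

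All counters and arrival counts below refer to the infinite stream, whether or not the algorithm has stopped.

*(a)* Suppose $F_n\le B$. By Lemma 2.1, $\Phi(n/Z)\le(1+\gamma)B$. Put $s_0=\lambda/Z$.

Giving up after time $s_0$ requires at most $a\lambda$ valid arrivals by $s_0$. By (4) this has probability at most $\delta/3$.

Giving up by time $s_0$ requires $X_K(s_0)\ge(1+\gamma)^2B$. The mean of $X_K(s_0)$ is $\Phi(n/Z)$. By Lemma 2.2 with $\bar\mu=(1+\gamma)B$, and by (5), this also has probability at most $\delta/3$.

*(b)* Put $B^+=(1+4\gamma)B$. By Lemma 2.1,

$$\Phi(n/Z)\ge(1-\gamma)F_n\ge RB^+.$$

So $t=\Phi^{-1}(B^+)$ exists. Also $\Phi(Rt)\le RB^+\le\Phi(n/Z)$, so $Zt/n\le1/R$. Put $s_1=\lambda t/n$. Each of the following fails with probability at most $\delta/3$.

1. At most $a\lambda$ valid samples arrive by time $s_1$. Their mean is $Zs_1\le\lambda/R$, so (4) applies.
2. $X_K(s_1)\ge(1-\gamma)B^+$. Its mean is $\Phi(t)=B^+$, so Lemma 2.2 and (5) apply.
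3. $X_1(s_1)\le(1+\gamma)\Phi(s_1)$. Its mean is $\Phi(s_1)\ge\lambda B/n$, so Lemma 2.2 with $\kappa=H$ and (5) apply.

For $\gamma\le1/5$ we have $(1-\gamma)(1+4\gamma)\ge(1+\gamma)^2$. So the first two events make the algorithm give up by time $s_1$. The third bounds its cost by $(1+\gamma)\Phi(s_1)\le(1+\gamma)(\lambda/\ell)W$.

*(c)* Put $z=n/t$, so that $W=\Phi(\ell/z)$. Consider a repair $P^S$ of mass at least $z$. Its valid mass satisfies $Z'\ge P(S)\ge z$. We bound its cost curve at time $n/Z'$.

Prefixes that are not strictly below $S$ keep their probabilities, and contribute at most $\Phi(n/z)=B^+$. Strictly below each $v\in S$ there are at most $H$ prefixes of positive probability, each contributing at most $nP(v)/Z'$. Together these contribute at most $nH$. By Lemma 2.1, the job on $P^S$ costs at most

$$\frac{B^++nH}{1-\gamma}\le\frac{1+4\gamma+\gamma^2/3}{1-\gamma}\,B\le(1+7\gamma)B.$$

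The competitor therefore gives up on $P^S$ with probability at most $\delta$. Apply Theorem 4.3 with $E$ the event of giving up. Since $\ell\le n$, concavity gives $W\ge\ell B/n\ge3H\ell/\gamma^2$. So the additive term $H\ell$ is at most $(\gamma^2/3)W$. □

**Corollary 4.2.** Take $\beta=\gamma=\xi/7$, so that $(1-\beta)^3-\gamma^2/3>1-\xi$. Choose $R$ with $1/I(R)\le1+\gamma$. Now choose $c$ large enough that $\ln(3/\delta)\le(1+\gamma)\ell$, that $\delta^\beta/\beta^2\le\xi$, and that the hypotheses of Theorem 4.1 hold. Part (b) gives a cost of at most $(1+\gamma)^3W\le(1+\xi)W$. Part (c) gives the lower bound. □

### A.5 Approximation

**Theorem 5.1.** Let $q\in(0,1)$, and let $\delta'<1$ satisfy $\delta'\ge\delta+\Pr[\mathrm{Bin}(n,q)\le\epsilon n]$. Put $\ell'=\ln(1/\delta')\le\ell$ and $z=Zq/(1-q)$.

Under a repair $P^S$ of mass at least $z$, an exact sample passes through $S$ with probability at least $z/(z+Z)=q$. If the sampler evaluates no prefix in $S$, none of its outputs passes through $S$. Every coupled exact sample through $S$ is then a mismatch. So on $P^S$ the sampler avoids $S$ with probability at most $\delta'$.

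Apply Theorem 4.3 to the sure event, with $\delta'$ in place of $\delta$. Whenever $\delta'^\beta\le\beta^2$, the expected cost on $P$ is at least

$$\Big(1-\frac{\delta'^\beta}{\beta^2}\Big)(1-\beta)^3\,\Phi(m'/Z)-H\ell,\qquad m'=\frac{(1-q)\,\ell'}q.\tag{6}$$

By concavity and Lemma 2.1,

$$\Phi(m'/Z)\ge\min\{1,m'/m\}\,(1-1/m)\,F_m.$$

*(a)* Let $j=\max\{\epsilon n,1\}$ and $q=32j/n\le1/2$. The binomial probability is at most $e^{-nq/8}=e^{-4j}$. Put $\ell_0=\min\{\ell,4j\}\ge4$ and $\delta'=2e^{-\ell_0}<1/10$. Then $\ell'\ge3\ell_0/4$, and

$$m'\ \ge\ \frac3{256}\cdot\frac{\ell_0n}j\ \ge\ \frac3{256}\min\{\ell/\epsilon,n\}\ \ge\ \frac m{200}.$$

Take $\beta=2/3$ in (6).

*(b)* Let $\beta=\xi/10$ and $q=(1+\beta)\epsilon$. The binomial probability is at most $e^{-\beta^2\epsilon n/4}$, which is at most $\delta$ when $c\ge4/\beta^2$. Take $\delta'=2\delta$. As $c\to\infty$, uniformly over the permitted parameters,

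$$\delta'^\beta/\beta^2\to0,\qquad m\to\infty,\qquad m'/m\to1/(1+\beta).$$

Since $(1-\beta)^3/(1+\beta)>1-\xi$, (6) gives the claim for large $c$. □

**Theorem 5.2.** If $m=n$, all outputs are exact. Otherwise let $(Y_i,U_i)$, $1\le i\le n$, be independent with law $\nu$. The first $m$ outputs and their reversed weights have the law of the first $m$ pairs, so we identify them. In particular $M>0$.

Given $M$, an accepted proposal has law proportional to $\min\{1,M/u\}\,\nu(dy,du)$. This measure has total mass at most one. So the normalized law dominates $\mathbf 1\{u\le M\}\,\nu(dy,du)$. We may therefore generate each output $i>m$ by returning $Y_i$ if $U_i\le M$, and otherwise drawing independently from the normalized difference of the two measures.

Put $j=\lfloor\epsilon n\rfloor+1$. If more than $\epsilon n$ outputs differ from the $Y_i$, then at least $j$ weights exceed $M$. In that case the $j$ largest of $U_1,\dots,U_n$, with ties broken uniformly at random, all have indices above $m$. By exchangeability, this has probability

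$$\binom{n-m}j\Big/\binom nj\ \le\ (1-m/n)^j\ \le\ e^{-\epsilon m}\ \le\ \delta.$$

This proves faithfulness.

For the cost, suppose $U\le rZ$. Then $r\ge1$ because $\mathbb EU=Z$, and $M\le rZ$. Each proposal is accepted with probability at least $\mathbb E[U/(rZ)]=1/r$. The expected number of passes is at most $F_m+hm+rh(n-m)\le F_m+rhn$. □
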